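# A Percolation Criterion for Efficient Clustering in Two-Community Multilayer Degree-Corrected Blockmodels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multilayer degree-corrected stochastic blockmodel, the layers share their communities, but each has its own degree corrections and connectivity matrix. We ask which arrays of degree corrections allow efficient clustering. For two communities and Poisson edge counts, we give a polynomial-time algorithm and a low-degree lower bound that match up to polylogarithmic factors in the density. With $n$ vertices and $L$ layers, we assume that each layer separates the communities by a constant amount, gives each community a constant share of its weight, and has at least $\log^2(n+L)$ expected edges in total. The degree corrections are otherwise arbitrary and may vanish. Both bounds are expressed through connectivity in a bond percolation whose layers are weighted by the least solution of an explicit fixed-point equation. The algorithm knows neither the degree corrections nor which layers are assortative. Without computational constraints, exact recovery is governed instead by a minimum cut, again up to polylogarithmic factors. Examples show that a small amount of degree heterogeneity can remove a polynomial gap between the two limits.

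## 1 Introduction

Many networks are observed repeatedly on one set of vertices, for instance once per month or once per type of interaction. A single layer may say little about the communities, so the central question is how much can be learned by pooling layers.

Agterberg, Lubberts and Arroyo (2022) studied this question in the *multilayer degree-corrected stochastic blockmodel*, where the communities are fixed and all other parameters change with the layer. The error of their spectral method decays exponentially in the number of layers, provided that each layer has enough signal of its own and limited degree heterogeneity. They constructed degree corrections for which pooling weak layers fails, and they left the regime of extreme heterogeneity open.

Two difficulties arise in that regime. First, different layers may be active on different vertices. Every vertex can then have large degree while distant parts of the network cannot be aligned. Second, a layer may be assortative or disassortative, and a sparse layer does not reveal which. For homogeneous degrees this creates a gap between the statistical and low-degree thresholds (Lei, Zhang and Zhu, 2024). The difficulties interact: labels learned in one place reveal the types of some layers, and those layers reveal labels elsewhere.

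We show that one equation describes this interaction. Let $\theta^{(l)}$ be the degree corrections of layer $l$, and give that layer a weight $a_l\in[0,1]$. Open each pair $\{i,j\}$ at rate $\sum_l a_l\theta^{(l)}_i\theta^{(l)}_j$, and take the least solution of

$$a_l=\min\Big\{1,\ \sum_{i,j}\theta^{(l)}_i\theta^{(l)}_j\,\mathbb P(i\text{ is connected to }j)\Big\}.$$

We call the result *calibrated percolation*. We work with two communities and Poisson edges, and our upper bounds require layers that are balanced, well separated and not almost empty (Assumption 1). Our contributions are as follows.

- We give a polynomial-time algorithm that recovers the relative label of every pair that calibrated percolation is likely to connect at polylogarithmically reduced density (Theorem 3.1). No layer needs to be informative by itself, and the ratios of degree corrections are unrestricted.
- We show that polynomials of polylogarithmic degree fail on every pair that calibrated percolation is unlikely to connect at polylogarithmically increased density, even if the degree corrections are known (Theorem 3.2).
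- We show that the statistical limit for exact recovery is a minimum cut, up to polylogarithmic factors, whether or not the layer types are known (Theorem 3.3).

Section 2 presents the model and the algorithm, Section 3 the main results, and Section 4 a discussion. Proofs are in the appendices.

### 1.1 Related Work

The degree-corrected blockmodel is due to Karrer and Newman (2011), whose Poisson formulation we use. Gao, Ma, Zhang and Zhou (2018) found its single-layer minimax rate. Bhattacharyya and Chatterjee (2020) treat sparse multilayer networks whose degree corrections are shared by all layers. Layer-specific corrections are treated by Agterberg, Lubberts and Arroyo (2022) and, for mixed memberships, by Park and Arroyo (2026). In the lower-bound construction of the former paper, each vertex has bounded expected degree summed over all layers. Our bounds apply to each array of degree corrections separately.

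For $L$ homogeneous layers of expected degree $d\le1$, Lei and Lin (2023) recover the communities when $Ld^2$ exceeds a logarithm. Lei, Zhang and Zhu (2024) show that $Ld^2\approx1$ is the low-degree threshold for detection, while the statistical threshold is $Ld\approx1$. These are the closest earlier results, and Example 1 recovers their thresholds. Gong, Huang and Li (2026) obtain sharp limits in a contextual multilayer model without degree corrections.

With known layer types, our problem resembles synchronization on a weighted graph. Percolation lower bounds for synchronization were proved by Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020), and minimum-cut conditions by Chen, Suh and Goldsmith (2016). Theorem 3.3 is a short adaptation of these ideas. With unknown types, the problem resembles noisy 3-XOR on an arbitrary hypergraph. There, Guruswami, Hsieh, Kothari and Manohar (2023) recover most constraints once their total number is large enough.

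Our proofs borrow several ideas. Averaging products along random paths appears in Abbe, Massoulié, Montanari, Sly and Srivastava (2018), and spread measures in Talagrand (2010). Our admissible walks follow the folding rule of Stallings (1983). Adding noise to permit data reuse follows Dwork et al. (2015), and low-degree estimation follows Schramm and Wein (2022). Example 3 is a form of spatial coupling (Kudekar, Richardson and Urbanke, 2011).

### 1.2 Notation

We assume $n\ge2$ and write $N=n+L$ and $\Lambda=\log N$. Asymptotic notation refers to $N\to\infty$. For a vector $\theta$, we write $\|\theta\|$ for its Euclidean norm and $\theta(S)=\sum_{i\in S}\theta_i$. For $\hat z,z\in\{\pm1\}^n$, the misclustering error is

$$\ell(\hat z,z)=\min_{s=\pm1}\ \tfrac1n\,\#\{i:\hat z_i\ne sz_i\}.$$

*Percolation with weights $\mathbf W$* opens each pair $i<j$ independently with probability $1-e^{-\mathbf W_{ij}}$. We write $\mathbf G[\mathbf W]_{ij}$ for the probability that $i$ and $j$ lie in the same cluster. This matrix has unit diagonal and is positive semidefinite, because $y^\top\mathbf G[\mathbf W]y=\mathbb E\sum_{\text{clusters }C}y(C)^2$.

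## 2 The Multilayer Degree-Corrected SBM

**Definition 1.** Let $z\in\{\pm1\}^n$, and for $l\in[L]$ let $\theta^{(l)}\in[0,\infty)^n$ and $\lambda_l\in[-1,1]$. Put

$$\mathbf P^{(l)}_{ij}=\theta^{(l)}_i\theta^{(l)}_j(1+\lambda_lz_iz_j).$$

We observe independent counts $\mathbf A^{(l)}_{ij}\sim\mathrm{Poisson}(\mathbf P^{(l)}_{ij})$ for $i<j$ and $\mathbf A^{(l)}_{ii}\sim\mathrm{Poisson}(\mathbf P^{(l)}_{ii}/2)$. The *type* of layer $l$ is $\tau_l=\operatorname{sign}\lambda_l$. The types in a set $\mathcal K\subseteq[L]$ are known, and the main case is $\mathcal K=\emptyset$.

Every symmetric $2\times2$ connectivity matrix with positive entries takes this form after the degree corrections are rescaled within each community.

**Definition 2 (Calibrated percolation).** For $a\in[0,1]^L$ let $\mathbf W(a)=\sum_la_l\theta^{(l)}\theta^{(l)\top}$. For $t>0$ define

$$F_t(a)_l=\begin{cases}1,&l\in\mathcal K,\\ \min\{1,\ t\,\theta^{(l)\top}\mathbf G[t\mathbf W(a)]\,\theta^{(l)}\},&l\notin\mathcal K.\end{cases}$$

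The map $F_t$ is continuous and increasing, so its iterates from $0$ converge to its least fixed point $a^t$. Set

$$\mathbf G^t=\mathbf G[t\mathbf W(a^t)],\qquad \rho(t)=\frac1{n^2}\sum_{i,j}\big(1-\mathbf G^t_{ij}\big).$$

Define $\bar\rho(t)$ in the same way, with the all-ones vector in place of $a^t$.

The parameter $t$ multiplies all edge densities, and $a^t$ and $\mathbf G^t$ increase with it. If $F_t(a)\le a$, then $a^t\le a$.

### 2.1 Clustering by Short Certificates

The algorithm rests on three observations.

- **Observation 1:** *Rewiring removes the need to estimate degree corrections.*

In each layer, orient the edges at random, order them at random, and group them into consecutive pairs. For a pair $(i,j),(i',j')$ in layer $l$, draw a uniform sign $Y$. Record the *sample* $(i,j,l)$ if $Y=1$, and $(i,j',l)$ otherwise. Given that the recorded sample is $(u,v,l)$, its sign $Y$ is biased towards $\tau_lz_uz_v$.

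- **Observation 2:** *Two samples from the same layer cancel its type.*

A *state* is a partition of $[n]$ into *blocks*, together with a set $\mathcal C\supseteq\mathcal K$ of *calibrated* layers. A *target* is a pair of distinct blocks or a layer outside $\mathcal C$. To *settle* it is to merge the blocks or add the layer to $\mathcal C$.

View each sample as a step, in either direction, between the blocks of its endpoints. *Admissible* walks are generated by three rules:

1. Empty walks, and single steps in calibrated layers, are admissible.
2. A concatenation of admissible walks is admissible.
3. A step in layer $l$, then an admissible walk, then a step in layer $l$, is admissible.

A *certificate* for a pair of blocks is an admissible walk between them. A certificate for layer $l$ is a closed walk consisting of a step in layer $l$ and an admissible walk.

Each block has a representative vertex. The algorithm stores the label of each vertex relative to its representative, and the type of each calibrated layer. The *adjusted sign* of a sample is its sign times the stored values for its two endpoints and, if calibrated, its layer. Suppose the stored values are correct, and let $\xi_e$ be the sign of the mean of the adjusted sign of $e$. Then the product of the $\xi_e$ along a certificate is the *answer* to its target: the relative label of the two representatives, or $\tau_l$.

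- **Observation 3:** *Certificates that survive heavy subsampling overlap little.*

Such certificates can be combined by a vote, which is described in Algorithm 2 of Appendix B. Put

$$H=2\Big\lceil\frac{3\Lambda}{\log\Lambda}\Big\rceil+4,\qquad p=\Lambda^{-10},\qquad R=\big\lceil\Lambda^3p^{-(2H+1)}\big\rceil .$$

Then $H=o(\Lambda)$ and $R=N^{O(1)}$.

> **Algorithm 1.**
>
> 1. Form the signed samples, keeping only the first $N$ copies of each triple.
> 2. Draw $R$ independent subsamples, each retaining every sample independently with probability $p$.
> 3. Start from singleton blocks and $\mathcal C=\mathcal K$. While some target has a certificate of at most $2H+1$ steps in at least $R/2$ subsamples:
>    - take the first such target and one such certificate from each of those subsamples, by a rule that ignores the signs;
>    - reduce each certificate to the set of samples that it uses an odd number of times;
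>    - apply Algorithm 2 to these sets and the adjusted signs, and settle the target with the result.
> 4. Let $\hat z_i$ be the stored label of $i$.

## 3 Main Results

**Assumption 1.** There are constants $\lambda_0,\beta>0$ such that every layer satisfies:

- *(Separation)* $|\lambda_l|\ge\lambda_0$.
- *(Balance)* $\theta^{(l)}(\{i:z_i=s\})\ge\beta\|\theta^{(l)}\|_1$ for $s=\pm1$.
- *(Size)* The expected total number $m_l$ of edges is at least $\Lambda^2$.

Almost all vertices may therefore be isolated in any given layer. Write $t_0=\Lambda^{-18}$. The following examples, all with $\mathcal K=\emptyset$, illustrate Definition 2.

**Example 1 (Homogeneous degrees).** Let $\theta^{(l)}_i=\sqrt{d/n}$ with $d\le1$. Then $a^t_l\ge\min\{1,td\}$, so $\rho(t)\to0$ when $tLd\min\{1,td\}\ge\Lambda^2$. Suppose instead that $4t^2Ld^2\le1$. The weights $a_l=2td$ give mean degree at most $1/2$, and hence mean cluster size at most $2$. Thus $F_t(a)\le a$ and $\rho(t)\ge1-2/n$. The transition is at $Ld^2\approx1$.

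**Example 2 (A few hubs).** If $\|\theta^{(l)}\|^2\ge1/t$, then $a_l^t=1$. In Example 1, raise $\lceil\Lambda^{18}\rceil$ entries of each $\theta^{(l)}$ to $1$. When $nd\gg\Lambda^{36}$, this changes $\|\theta^{(l)}\|_1$ by a factor $1+o(1)$. Yet now $\rho(t_0)\to0$ as soon as $Ld\ge\Lambda^{20}$.

**Example 3 (Turnover).** Divide the vertices into cohorts $V_1,V_2,\dots$ of size $k$. For each two consecutive cohorts, let $M$ layers have degree corrections $\sqrt{d/k}$ on their union and zero elsewhere, with $d\le1$. If $32t^2Md^2\le1$, the argument of Example 1 with $a_l=4td$ gives $\rho(t)\ge1-2/n$.

Now add one layer with degree corrections $1$ on $V_1$ and zero elsewhere, and suppose $\min\{kd,Md\}\ge\Lambda^{20}$. At $t=t_0$ the new layer has weight one and connects $V_1$. This gives weight one to the layers on $V_1\cup V_2$, which connect $V_2$, and so on. Hence $a^{t_0}\equiv1$ and $\rho(t_0)\to0$.

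### 3.1 Misclustering Error and Perfect Clustering

**Theorem 3.1.** *Suppose Assumption 1 holds and $N$ is sufficiently large in terms of $\lambda_0$ and $\beta$. Algorithm 1 runs in time polynomial in $N$ and the number of edges. With probability at least $1-N^{-9}$,*

$$\hat z_i\hat z_j=z_iz_j\quad\text{for all }i,j\text{ with }\mathbf G^{t_0}_{ij}\ge\tfrac12 .$$

*On this event $\ell(\hat z,z)\le2\rho(t_0)$, and the clustering is perfect if $\min_{i,j}\mathbf G^{t_0}_{ij}\ge1/2$.*

### 3.2 Necessity of the Percolation Condition

Algorithm 1 feeds earlier answers into later steps. We therefore prove a lower bound that also allows side information.

**Theorem 3.2.** *Fix any $\theta^{(l)}$ and $|\lambda_l|$. Let the labels $z_i$ and the types $\tau_l$, $l\notin\mathcal K$, be independent uniform signs. Let $D\ge1$ be an integer, let $\varepsilon\in(0,1]$, and put*

$$t=500\,\varepsilon^{-2}D(D+\log n).$$

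*There is a deterministic state, with $\mathcal C=\{l:a^t_l=1\}$, that has the following properties.*

*(a) If $i$ and $j$ share a block, then $\mathbf G^t_{ij}\ge1-n^{-5}$.*

*(b) Let $\xi$ be $z_iz_j$ for $i,j$ in different blocks, or $\tau_l$ for $l\notin\mathcal C$. Let $f$ be a polynomial of degree at most $D$ in the edge counts. Its coefficients may depend on all relative labels within blocks and all types in $\mathcal C$. Then $\mathbb E(f-\xi)^2\ge1-\varepsilon$.*

*In particular, any polynomials $f_{ij}$ of degree at most $D$ satisfy*

$$\frac1{n^2}\sum_{i,j}\mathbb E(f_{ij}-z_iz_j)^2\ge(1-\varepsilon)\big(\rho(t)-n^{-5}\big).$$

The zero estimator has mean squared error one, so in this state no target can be usefully estimated at degree $D$. As usual, this is evidence of computational hardness and not a proof against all algorithms.

**Remark 1.** By Hoeffding's inequality, uniform labels satisfy the balance condition with $\beta=1/4$, except with probability $2\sum_l\exp\{-\|\theta^{(l)}\|_1^2/(8\|\theta^{(l)}\|^2)\}$. The prior in Theorem 3.2 is therefore compatible with Assumption 1 when each layer is spread over at least $\Lambda^2$ vertices, in the sense that $\|\theta^{(l)}\|_1^2\ge\Lambda^2\|\theta^{(l)}\|^2$.

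### 3.3 Comparison with the Statistical Limit

Define the minimum cut

$$w_{\min}=\min_{\emptyset\ne S\subsetneq[n]}\ \sum_l\theta^{(l)}(S)\,\theta^{(l)}(S^c).$$

**Theorem 3.3.** *(a) If $z$ is uniform and all other parameters are known, every estimator satisfies*

$$\mathbb E\,\ell(\hat z,z)\ge\bar\rho(2)/4,\qquad \mathbb P(\hat z\ne\pm z)\ge e^{-2w_{\min}}/2.$$

*(b) Suppose Assumption 1 holds, $w_{\min}\ge\Lambda^2$, and $N$ is sufficiently large in terms of $\lambda_0$ and $\beta$. Then an exhaustive search that uses no parameters returns $\pm z$ with probability at least $1-N^{-9}$.*

Under Assumption 1, perfect clustering is thus described by two numbers. It is statistically possible when $w_{\min}\ge\Lambda^2$, and it fails with constant probability when $w_{\min}\le1$. Its computational counterpart is

$$t_c=\inf\{t:\min_{i,j}\mathbf G^t_{ij}\ge1/2\}.$$

Polynomial time suffices when $t_c<\Lambda^{-18}$. When $t_c>2000D(D+\log n)$, some relative label has degree-$D$ mean squared error at least $1/2$.

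If $a^{t_0}\equiv1$, then $\rho(t_0)=\bar\rho(t_0)$. Algorithm 1 then matches Theorem 3.3(a) up to a constant factor in the error and a polylogarithmic factor in the density. This happens when all types are known, and also in Examples 2 and 3.

### 3.4 Overview of the Proofs

**Step 1: Short certificates.** The fixed point may take arbitrarily many iterations to reach, and percolation paths may be long. We let each layer choose the path length that is best after an exponential discount. This bounds the size of the resulting nested walks and makes them overlap little. Consequently, as long as some pair with $\mathbf G^{t_0}_{ij}\ge1/2$ is unmerged, some target has a short certificate with constant probability.

**Step 2: Voting.** The samples have unknown biases, so a few certificates could dominate a plain vote. We raise the weights gradually and freeze any group of certificates that becomes too influential. The order of the targets never depends on the signs, so the same data serve for all of them.

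**Step 3: The converse.** A low-degree polynomial can use cancellation patterns that are not nested. We cut such a pattern into paths and apply Cauchy–Schwarz to each. Because each layer's intensity has rank one, this bounds every pattern by quantities in the fixed-point equation.

## 4 Discussion

For two well-separated communities, no signal condition on individual layers is needed beyond Assumption 1. What matters for efficient clustering is whether the layers can calibrate one another until they percolate.

The exponent $18$ is not optimized, and the polynomial running time is far from practical. Our results therefore do not replace guarantees for homogeneous models that are sharp in their logarithms or constants. We have not treated Bernoulli edges, vanishing separation, or more than two communities.

With unknown types, we have located the statistical limit in general only for perfect clustering. We conjecture that for partial recovery it is given by the *greatest* fixed point of $F_t$, up to polylogarithmic factors.

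## Appendix A: Proof Ingredients and Proof of Theorem 3.1

The *sample graph of intensity $t$* contains independent $\mathrm{Poisson}(t\theta^{(l)}_i\theta^{(l)}_j)$ numbers of copies of the triples $(i,j,l)\in[n]^2\times[L]$. In the next three statements, $N$ is sufficiently large.

**Lemma A.1 (Rewiring).** *Under Assumption 1, the samples of Observation 1 have the following properties.*

*(a) Given all triples, the signs are independent. The sign of $e=(i,j,l)$ has mean $\tau_lz_iz_jb_e$, where $b_e\ge\gamma:=\beta^2\lambda_0/2$.*

*(b) They can be coupled to contain a sample graph of intensity $\beta^2/16$, except with probability $N^{-12}$.*

**Lemma A.2 (Voting).** *Let $Y_e$ be independent signs with means $\xi_eb_e$, where $\xi_e=\pm1$ and $b_e\in[\gamma,1]$. Let $S_1,\dots,S_q$, with $q\le R$, be sets of size at most $2H+1$ such that $\prod_{e\in S_j}\xi_e=\xi$ for all $j$. Suppose each nonempty set $T$ lies in at most $4p^{|T|}q$ of them. Then Algorithm 2 runs in polynomial time and returns $\xi$ with probability at least $1-N^{-12}$.*

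Put $t_1=4H\Lambda^2t_0$ and $t_2=(8H^4+1)t_1$. Call a certificate *short* if it has at most $2H+1$ steps.

**Proposition A.3 (Short certificates).** *Fix a state. Suppose that for each target, the sample graph of intensity $t_2$ contains a short certificate with probability less than $10^{-6}$. Then $\mathbf G^{t_0}_{ij}<1/2$ whenever $i$ and $j$ lie in different blocks.*

*Proof of Theorem 3.1.*

**Step 1: All answers are correct.** There are at most $N^4$ samples. A set $T$ of them lies in a $\mathrm{Binomial}(R,p^{|T|})$ number of subsamples. If $|T|\le2H+1$, this number exceeds twice its mean with probability at most $e^{-\Lambda^3/3}$. There are at most $e^{\Lambda^2}$ such sets. So, except with probability $N^{-12}$, every family used by the algorithm satisfies the overlap condition of Lemma A.2.

Condition on the triples and the subsamples. This fixes all targets and certificates, and there are at most $N$ calls to Algorithm 2. Run each call with the correct stored values. By Lemmas A.1 and A.2, all of these calls succeed except with probability $N^{-11}$. On that event they coincide with the actual calls, by induction.

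**Step 2: Enough targets are settled.** Define a deterministic chain of states. Start from the initial state, and repeatedly settle a target that violates the hypothesis of Proposition A.3. The chain stops within $N$ steps. In its last state, every pair with $\mathbf G^{t_0}_{ij}\ge1/2$ shares a block.

Let $k=\lceil12\cdot10^6\Lambda\rceil$. At intensity $kt_2$, a given target of the chain lacks a short certificate with probability at most $N^{-12}$. Moreover $kt_2=O(H^5\Lambda^{-15})=o(p)$.

By Lemma A.1(b), a $p$-thinning of the untruncated samples contains a sample graph of intensity $kt_2$, except with probability $N^{-12}$. Truncation removes a triple from this thinning altogether with probability at most $N^3(1-p)^N\le N^{-12}$. Markov's inequality now shows that, except with probability $6N^{-11}$, every target of the chain has a short certificate in at least $R/2$ subsamples.

Certificates remain valid when other targets are settled. By induction along the chain, the algorithm cannot stop before it has made every merge and calibration of the chain.

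**Step 3: Error and running time.** Some vertex $i$ satisfies $\sum_j(1-\mathbf G^{t_0}_{ij})\le n\rho(t_0)$. At most $2n\rho(t_0)$ vertices $j$ then have $\mathbf G^{t_0}_{ij}<1/2$, which gives the error bound. Shortest admissible walks between all pairs of blocks are found in polynomial time by iterating their three defining rules. ∎

## Appendix B: Proofs of the Rewiring and Voting Lemmas

### B.1 Proof of Lemma A.1

Suppress $l$, and let $b=\sum_i\theta_iz_i/\|\theta\|_1$. Then $|b|\le1-2\beta$ and $2m=\|\theta\|_1^2(1+\lambda b^2)$. Given their number, the oriented edges are independent with law $\mathbf P_{ij}/(2m)$. Hence the signed samples are independent too.

Put $c_{ij}=\theta_i\theta_j/\{4m(1+\lambda b^2)\}$. A sample has endpoints $(i,j)$ and sign $+1$ or $-1$ with respective probabilities

$$c_{ij}(1+\lambda z_iz_j)(1+\lambda b^2)\qquad\text{and}\qquad c_{ij}(1+\lambda bz_i)(1+\lambda bz_j).$$

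Their difference is $c_{ij}\lambda z_iz_j(1-bz_i)(1-bz_j)$. Their sum lies between $4\beta^2c_{ij}$ and $8c_{ij}$. This proves (a), and it shows that $(i,j)$ has probability at least $\beta^2\theta_i\theta_j/(2m)$.

Extend the samples to an infinite independent sequence, and take an independent $\mathrm{Poisson}(m/8)$ number of them. These contain a layer of the sample graph of intensity $\beta^2/16$. They have all been observed unless this number exceeds $m/4$ or the layer has fewer than $m/2$ edges. That has probability at most $2e^{-m/24}$. Summing over layers gives (b). ∎

### B.2 Proof of Lemma A.2

Put $h=2H+1$, $r=\Lambda^{-4}$ and $\kappa=\Lambda^{-9}$. A *release* is a vector $Z_e=Y_e\eta_e/r$, where the $\eta_e$ are fresh independent signs of mean $r$.

> **Algorithm 2.** Start with weights $\omega_j=1/q$. Repeat for at most $\Lambda$ rounds:
>
> 1. Draw $\lceil\Lambda^2\rceil$ releases. For each $T$ contained in some $S_j$, let $\hat c_T$ be the median over these releases of
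> $$X_T=\sum_{j:S_j\supseteq T}\omega_j\prod_{e\in S_j\setminus T}Z_e .$$
> *Flag* $T$ if $|\hat c_T|\ge2\kappa^{|T|}$.
> 2. If $\emptyset$ is flagged, return the sign of $\hat c_\emptyset$.
> 3. Permanently freeze every $\omega_j$ for which $S_j$ contains a flagged set. Double the unfrozen weights.
>
> If no round returns, output $1$.

There are at most $R2^h=N^{O(1)}$ sets $T$, so the running time is polynomial. We analyze rounds $0,\dots,I$, where $I=\lceil h\log_2(1/\gamma)\rceil+3=o(\Lambda)$. Define

$$c_T=\sum_{j:S_j\supseteq T}\omega_j\prod_{e\in S_j\setminus T}b_e .$$

Since $b_e\ge\gamma$,

$$\sum_{U:\ |U|=k,\ U\cap T=\emptyset}c_{T\cup U}\le\binom hk\gamma^{-k}c_T.\tag{1}$$

Given the earlier releases, the $Y_e$ remain independent. Each release changes the log odds of $Y_e$ by $O(r)$. Its conditional mean therefore stays within $O(I\Lambda^2r)=o(1/h)$ of $\xi_eb_e$. Replacing the $b_e$ by the conditional biases changes each $c_T$ by a factor $1+o(1)$, uniformly.

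**Accuracy.** We show inductively that $c_T\le6\kappa^{|T|}$ for all $T$ at the start of each round. This holds initially because $4p\le\kappa$.

Suppose it holds in some round. Expand $X_T$ in the conditionally centered variables $Z_e$, whose variances are at most $r^{-2}$. By (1), the conditional variance of $X_T$ is at most

$$(1+o(1))\sum_{U\ne\emptyset}r^{-2|U|}c_{T\cup U}^2\le(36+o(1))\,\kappa^{2|T|}\Big\{\Big(1+\frac{\kappa}{\gamma r^2}\Big)^h-1\Big\}=o(\kappa^{2|T|}).$$

Each value of $X_T$ is thus within $\kappa^{|T|}$ of $c_T\,\xi\prod_{e\in T}\xi_e$ with conditional probability at least $3/4$. By Azuma's inequality, the same holds for the median, except with probability $e^{-\Lambda^2/8}$. The sum of these probabilities over all sets and rounds is at most $N^{-12}$, and we exclude these events.

A flagged set then has $c_T\ge\kappa^{|T|}$, and its median has the correct sign. Its value $c_T$ never changes again. An unflagged set has $c_T\le3\kappa^{|T|}$, and this at most doubles. This completes the induction and shows that any answer returned in these rounds is $\xi$.

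**Termination.** Suppose no answer has been returned by the end of round $I$. Then $c_\emptyset\le3$ in that round. By (1), the fraction of frozen weights is at most

$$\sum_{T\text{ ever flagged}}4p^{|T|}\le4\sum_{T\ne\emptyset}(p/\kappa)^{|T|}c_T\le12\Big\{\Big(1+\frac p{\gamma\kappa}\Big)^h-1\Big\}=o(1).$$

At least half of the weights therefore equal $2^I/q$ in that round. This gives $c_\emptyset\ge2^{I-1}\gamma^h\ge4$, a contradiction. ∎

## Appendix C: Two Percolation Lemmas

We use two standard facts about independent edges. Increasing events are positively correlated (Harris, 1960). The probability that several increasing events occur on disjoint edge sets is at most the product of their probabilities (the BK inequality; van den Berg and Kesten, 1985).

**Lemma C.1.** *Consider a finite multigraph whose edges $f$ have positive integer lengths and are open independently with probability $1-e^{-u_f}$. Let $G_s(i,j)$ be the probability that an open path of length at most $s$ joins $i$ and $j$. Suppose $G_D(i,j)\le1/2$ for all $i\ne j$. Then, for $i\ne j$ and $s\le D$,*

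$$g_s(i,j):=\sum_{\pi}\prod_{f\in\pi}\frac{u_f}{4D}\le2G_s(i,j)\le1,$$

*where $\pi$ ranges over self-avoiding paths from $i$ to $j$ of length at most $s$.*

*Proof.* We use induction on $s$, the case $s=0$ being trivial. Discard edges of weight zero. Put $v_f=u_f/(4D)$, $p_f=1-e^{-u_f}$ and

$$Z=\sum_\pi\prod_{f\in\pi}\frac{v_f\,\mathbb I\{f\text{ open}\}}{p_f}.$$

Then $\mathbb EZ=g:=g_s(i,j)$.

For a set $S$ of $k\ge1$ edges, let $c_S=\sum_{\pi\supseteq S}\prod_{f\in\pi\setminus S}v_f$. Fix the order and directions in which $\pi$ uses $S$. Each remaining segment has prescribed endpoints and length at most $s-1$, and it is empty if its endpoints agree. The induction hypothesis gives $c_S\le2^kk!$.

Since $v_f(1/p_f-1)\le1/(4D)$,

$$\operatorname{Var}Z=\sum_{S\ne\emptyset}c_S^2\prod_{f\in S}v_f^2\Big(\frac1{p_f}-1\Big)\le\sum_{k\ge1}\frac{2^kk!}{(4D)^k}\binom Dk\,g\le g.$$

Hence $G_s(i,j)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge g/(1+g)$. The claim follows because $G_s(i,j)\le1/2$. ∎

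**Lemma C.2.** *Let $\Delta$ be a random metric on a finite set, with infinite distances allowed, and let $G_s(i,j)=\mathbb P(\Delta(i,j)\le s)$. For nonnegative vectors $y,y'$,*

$$(y^\top G_sy')^2\le(y^\top G_{2s}y)\,(y'^\top G_{2s}y').$$

*Proof.* By Cauchy–Schwarz it suffices to treat deterministic $\Delta$. Let $B_i$ be the ball of radius $s$ about $i$. The sums below run over pairs with $\Delta(i,j)\le s$ and $y_iy'_j>0$. For such a pair, $B_j$ lies within distance $2s$ of $i$. Hence

$$y^\top G_{2s}y\ge\sum y_iy'_j\frac{y(B_j)}{y'(B_i)},\qquad y'^\top G_{2s}y'\ge\sum y_iy'_j\frac{y'(B_i)}{y(B_j)}.$$

Multiply the two inequalities and apply Cauchy–Schwarz. ∎

## Appendix D: Proof of Proposition A.3

In this appendix $i,j,k$ denote blocks. Put $x_l(i)=\sqrt{t_1}\,\theta^{(l)}(i)$. A *link* $e$ is an unordered pair of blocks $i,k$, possibly equal, together with a layer $l$. Its weight is $w_e=x_l(i)x_l(k)$. At intensity $Tt_1$, links contain a sample independently, each with probability at least $1-e^{-Tw_e}$. We regard walks as sequences of directed links.

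For $l\notin\mathcal C$ we have

$$\|x_l\|\le1/2.\tag{2}$$

Otherwise, with probability at least $1-e^{-1/4}$, some sample of layer $l$ would lie inside a block and form a one-step certificate.

Let $\mathcal V$ be the family consisting of the coordinate vectors $\delta_k$ and the vectors $x_l$ for $l\notin\mathcal C$. Put $c=8H^2$. Given measures $\mu^{kk'}$ on walks from $k$ to $k'$, write $\mu^{y,y'}=\sum_{k,k'}y_ky'_{k'}\mu^{kk'}$. For a set $S$ of links, $\mu[S]$ denotes the mass of the walks that use every link in $S$.

**Schemes.** A *scheme* assigns to each $l\notin\mathcal C$ an integer $0\le s_l\le\Lambda/\log\Lambda$ and measures $\mu_l^{kk'}$ on admissible walks of at most $s_l$ steps. Write $\alpha_l>0$ for the total mass of $\mu_l^{x_l,x_l}$. We require, for all $S$ and all $y,y'\in\{x_l\}\cup\{\delta_k\}_k$,

$$\mu_l^{y,y'}[S]\le\prod_{e\in S}(c\,s_lw_e)\times\begin{cases}\alpha_l,&y=y'=x_l,\\1,&\text{otherwise.}\end{cases}\tag{3}$$

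The initial scheme has $s_l=0$ and puts unit mass on each empty walk. It satisfies (3) by (2).

A scheme defines an *auxiliary percolation* on the blocks. For each pair $i\ne j$ and each layer $l$, it has one edge, with

- weight $\alpha_lx_l(i)x_l(j)$ and length $s_l+2$ if $l\notin\mathcal C$;
- weight $x_l(i)x_l(j)$ and length $1$ if $l\in\mathcal C$.

Define $G_s$ as in Lemma C.1, with unit diagonal. Call the percolation *quiet* if $y^\top G_Hy'\le1/2$ for all $y,y'\in\mathcal V$, other than $y=y'=\delta_k$.

We also define measures $\nu_s^{ij}$ of mass $G_s(i,j)$. If the open distance from $i$ to $j$ is at most $s$, choose a shortest open path by a fixed rule. Expand each of its edges $(i',j',l)$ with $l\notin\mathcal C$ independently, as follows. Draw a walk from $\mu_l^{x_l,x_l}/\alpha_l$, say from $k$ to $k'$. Replace the edge by the step $(i',k,l)$, this *inner* walk, and the step $(k',j',l)$. The result is admissible and has at most $s$ steps. We call the steps outside the inner walks *outer*.

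### Step 1: The expanded walks overlap little

Suppose the auxiliary percolation is quiet, possibly after all its weights are multiplied by a number in $[0,1]$. We claim that, for $s\le H$ and $y,y'\in\mathcal V$,

$$\nu_s^{y,y'}[S]\le M\prod_{e\in S}(c\,s\,w_e),\tag{4}$$

where

$$M=\max\Big\{y^\top G_sy',\ \max_{0\le h\le s,\ v,v'\in\mathcal V}(y^\top G_hv)(v'^\top G_{s-h}y')\Big\}\le1.$$

This is clear if $s=0$ or $S=\emptyset$. Otherwise, choose one occurrence of each link of $S$, and take a union bound over these choices. Let $S_0$ be the set of links whose chosen occurrence is outer, and put $b=|S_0|\le s$.

Condition on the path. By (3), the inner walk of an edge in layer $l$ contains a prescribed set $S'$ with probability at most $\prod_{e\in S'}cs_lw_e$. If we also prescribe one endpoint $k$ of the inner walk, this bound is multiplied by $x_l(k)/\alpha_l$. If we prescribe both endpoints, it is multiplied by $x_l(k)x_l(k')/\alpha_l$.

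The numbers $s_l$ along the path sum to at most $s-1$. Summing over the assignments of $S\setminus S_0$ to inner walks therefore gives a factor at most

$$\prod_{e\in S\setminus S_0}c(s-1)w_e.$$

If $b=0$, the remaining factor is $y^\top G_sy'\le M$.

Suppose $b\ge1$. Specify the order and directions of the links in $S_0$, whether each is the first or last step of its edge, and whether it shares that edge with its predecessor. Call the edges carrying these links *marked*. Specify also the length $h\le s-1$ of the path before the first marked edge. There are at most $s\,8^bb!\le c^b$ specifications.

Each specification determines the marked edges, apart from one free endpoint on each uncalibrated edge with only one prescribed step. The marked edges and the segments between them occur disjointly, so the BK inequality applies. Combining the weight of each marked edge with the endpoint factors above gives these contributions:

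- A calibrated edge with link $e$ contributes $w_e$.
- An uncalibrated edge with two prescribed steps $e,e'$ contributes $w_ew_{e'}$.
- An uncalibrated edge with one prescribed step $e=(i,k,l)$ and free endpoint $j$ contributes $\alpha_lx_l(i)x_l(j)\cdot x_l(k)/\alpha_l=w_ex_l(j)$.

Now sum over the free endpoints and the two ends of the path. Each intermediate segment contributes at most $v^\top G_Hv'\le1$, for some $v,v'\in\mathcal V$. The first and last segments together contribute at most $M$. The remaining factor is thus at most $M\prod_{e\in S_0}cw_e$. Summing over $S_0\subseteq S$ proves (4).

### Step 2: Every scheme is quiet

Suppose some scheme is not quiet. By (2), its percolation is quiet when all weights are multiplied by zero. By continuity we can scale the weights so that it is quiet and $y^\top G_Hy'=1/2$ for some pair $y,y'\in\mathcal V$. Then $\pi=2\nu_H^{y,y'}$ is a probability measure on admissible walks.

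Take a sample graph of intensity $cH^2t_1=8H^4t_1$. If $y=x_l$, put a start mark on each block $k$ independently with probability $1-e^{-x_l(k)}$. If $y=\delta_k$, mark only $k$. Place end marks independently in the same way, using $y'$.

Call a walk *present* if its links, its start mark and its end mark are all present. Let

$$Z=\int\frac{\mathbb I\{\text{the walk is present}\}}{\mathbb P(\text{the walk is present})}\,d\pi .$$

Then $\mathbb EZ=1$ and

$$\mathbb EZ^2=\sum_S\pi[S]^2\prod_{e\in S}(1/p_e-1).$$

Here $S$ ranges over sets of links and random marks, and $p_e$ is the probability that $e$ is present. We have $1/p_e-1\le1/(cH^2w_e)$ for a link, and $1/p_e-1\le1/x_l(k)$ for a mark at $k$.

Bound one factor $\pi[S]$ by (4). When $S$ contains a mark at $k$, we replace $x_l$ at that end by $x_l(k)\delta_k$. This gives

$$\pi[S]\prod_{e\in S}(1/p_e-1)\le2H^{-\#\{\text{links in }S\}}.$$

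A walk has at most $H$ links and two marks, so $\mathbb EZ^2\le2\cdot4(1+1/H)^H<22$. Hence $\mathbb P(Z>0)\ge1/22$.

Let $\Delta(i,j)$ be the least number of steps of an admissible walk from $i$ to $j$ in the sample graph. This is a metric. Let $J_s$ be the indicator matrix of $\{\Delta\le s\}$, and put $X=y^\top J_Hy'$. Given the sample graph, the probability that $Z>0$ is at most $X$. Therefore $\mathbb P(X\ge1/44)\ge1/44$.

If $y$ and $y'$ are both coordinate vectors, this contradicts the hypothesis of the proposition. If one is $x_l$ and the other is a coordinate vector, the triangle inequality gives $x_l^\top J_{2H}x_l\ge X^2$. If they are $x_l$ and $x_{l'}$, Lemma C.2 shows that one of $x_l^\top J_{2H}x_l$ and $x_{l'}^\top J_{2H}x_{l'}$ is at least $X$. In either of these two cases, some fixed $l\notin\mathcal C$ satisfies

$$\mathbb P\big(x_l^\top J_{2H}x_l\ge44^{-2}\big)\ge1/88.$$

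On this event, an independent sample graph of intensity $t_1$ completes a short certificate for $l$ with probability at least $1-\exp(-44^{-2})$. The total intensity is $t_2$, and the total probability exceeds $10^{-6}$. This is again a contradiction.

### Step 3: The next scheme

Given a scheme, choose $s'_l$ to maximize $\Lambda^{-s}x_l^\top G_sx_l$ over integers $s\ge0$. Put

$$\mu'_l=\nu_{s'_l},\qquad \alpha'_l=x_l^\top G_{s'_l}x_l.$$

Since $G_0$ is the identity and $x_l^\top G_sx_l\le n\|x_l\|^2$, we have $s'_l\le\Lambda/\log\Lambda$. In particular $2s_l'\le H$.

By Steps 1 and 2, condition (3) holds once we show that $M\le\alpha'_l$ for $y=y'=x_l$ and $s=s_l'$. For $h\le s$ and $v\in\mathcal V$, Lemma C.2, quietness and the choice of $s$ give

$$x_l^\top G_hv\le(x_l^\top G_{2h}x_l)^{1/2}\le(\Lambda^{2h-s}\alpha'_l)^{1/2}.$$

The product of these bounds at $h$ and $s-h$ is exactly $\alpha'_l$. So we have a new scheme, and the construction can be repeated indefinitely.

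### Step 4: Comparison with the fixed point

Let $a^{(r)}$ be the $r$th iterate of $F_{t_0}$ from zero. We show by induction that the $r$th scheme satisfies

$$a^{(r)}_l\le\Lambda^{-s_l}\alpha_l\qquad(l\notin\mathcal C).\tag{5}$$

This is trivial for $r=0$. Assume (5), and contract the blocks in the percolation with weights $t_0\mathbf W(a^{(r)})$. Recall that $t_1=4H\Lambda^2t_0$. The weight that layer $l$ gives to a pair of blocks is then at most $\Lambda^{-\mathrm{length}(f)}u_f/(4H)$, where $f$ is the corresponding auxiliary edge and $u_f$ is its weight.

We take a union bound over paths and apply Lemma C.1 with $D=H$. Paths of length $s\le H$ between distinct blocks $i,j$ contribute at most $2\Lambda^{-s}G_s(i,j)$.

Every edge has length at most $H/2$. A path longer than $H$ thus splits into $q\ge1$ pieces with lengths in $(H/2,H]$ and a remainder of length at most $H$. For given endpoints, each piece contributes at most $\Lambda^{-H/2}\le N^{-3}$, and the remainder at most $1$. Summing over the intermediate endpoints, long paths contribute at most $\sum_{q\ge1}N^{-2q}\le2N^{-2}$.

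Distinct blocks $i,j$ are therefore connected with probability at most

$$2\sum_{s=1}^H\Lambda^{-s}G_s(i,j)+2N^{-2}.\tag{6}$$

It follows that

$$a_l^{(r+1)}\le\frac{t_0}{t_1}\Big(2\|x_l\|^2+2\sum_{s=1}^H\Lambda^{-s}x_l^\top G_sx_l\Big)\le\frac{2H+2}{4H\Lambda^2}\,\Lambda^{-s'_l}\alpha'_l .$$

This proves (5) for $r+1$. By quietness, (6) is at most $1/(\Lambda-1)+2N^{-2}<1/2$ for every $r$. Letting $r\to\infty$ proves the proposition. ∎

## Appendix E: Proof of Theorem 3.2

Write $a=a^t$ and $\mathbf W=\mathbf W(a)$, and put $k=\lceil6\log_2n\rceil$. The choice of $t$ gives $t\ge48Dk/\varepsilon$ and $t\ge500D^2/\varepsilon^2$.

**Step 1: The state.** Consider percolation with weights $t\mathbf W/k$, and start from singleton blocks. While two blocks are connected with probability more than $1/2$ in the graph with all blocks contracted, merge them. Let $Q$ be the matrix of connection probabilities between the final blocks. It is positive semidefinite, with unit diagonal and all other entries at most $1/2$.

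Percolation with weights $t\mathbf W$ is the union of $k$ independent copies of this one. The connection behind a given merge fails in all copies with probability at most $2^{-k}$. So every block lies within one cluster with probability at least $1-n^{-5}$, which proves (a).

By Harris's inequality, $Q(B,B')\le2\mathbf G^t_{ij}$ for $i\in B$ and $j\in B'$. Let $\theta_l$ be the vector of block sums of $\theta^{(l)}$. The fixed-point equation gives

$$\theta_l^\top Q\theta_l\le2a_l/t\qquad(l\notin\mathcal C).\tag{7}$$

For $B\neq B'$, let $g(B,B')$ be the sum, over self-avoiding paths of at most $D$ steps between these blocks, of the products of the contracted weights $12\mathbf W$. Put $g(B,B)=1$. Since $12\le\varepsilon t/(4Dk)$, Lemma C.1 with unit lengths gives

$$g(B,B')\le2\varepsilon Q(B,B')\le\varepsilon\qquad(B\ne B').\tag{8}$$

Thus $g\le2Q$ entrywise. By (7) and Cauchy–Schwarz, for $l,l'\notin\mathcal C$ and any block $B$,

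$$\theta_l^\top g\,\theta_{l'}\le\frac4t\sqrt{a_la_{l'}},\qquad(g\,\theta_l)(B)\le2\sqrt{2a_l/t}.\tag{9}$$

**Step 2: Reduction to covers.** Add unobserved edges, generated as in Definition 1 with $-\lambda_l$ in place of $\lambda_l$. Ignoring orientations, the observed and unobserved edges together form a sample graph of intensity $1$, independent of $(z,\tau)$.

Set $Y_e=1$ if $e$ is observed and $Y_e=-1$ otherwise. Given the sample graph and $(z,\tau)$, these signs are independent with means $\lambda_lz_iz_j$. Given the sample graph and the side information, $f$ is a polynomial of degree at most $D$ in the $Y_e$.

The labels of the block representatives and the types outside $\mathcal C$ remain independent and uniform under this conditioning. So $\xi\prod_{e\in S}Y_e$ has conditional mean zero unless $S$ is a *cover*. This means that the blocks of odd degree in $S$, together with the uncalibrated layers occurring an odd number of times in $S$, are exactly those of the target.

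If there is no cover of size at most $D$, the conditional mean squared error is at least one. It remains to show that such a cover exists with probability at most $\varepsilon$.

**Step 3: Exploring a cover.** Pair off the samples of the cover within each uncalibrated layer. Replace each pair by a *junction*, a new node with four *legs* leading to the blocks of the four endpoints. If $\xi=\tau_l$, one sample of layer $l$ is left over and becomes a junction with two legs. Calibrated samples remain edges between blocks. In this multigraph all nodes have even degree, except the two target blocks if there are any.

A *route* is a self-avoiding path that starts and ends at blocks, possibly the same one. Begin by visiting a route between the target blocks, or by visiting the two-legged junction. A leg of a visited junction is *free* if it has not been traversed.

While a free leg exists, leave along the first one and follow new edges until a visited node is reached. This is possible because unvisited nodes have even degree and none of their edges has been traversed. Erase loops, and count only what remains as visited and traversed. The new piece consists of the initial leg and a route. It ends either at a visited block or with a second free leg.

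Call the record of blocks, layers and attachments a *pattern*. It has at most $2D$ legs and $2D$ blocks. Give it a weight, equal to the product of

- $2\theta_l(B)\theta_l(B')$ for each calibrated edge of layer $l$ between $B$ and $B'$;
- $12$ for each four-legged junction, and $2$ for the two-legged junction;
- $\theta_l(B)$ for each leg of layer $l$ that is traversed and leads to $B$.

Four legs can be paired into samples in three ways, and each sample has two orientations. By the factorial moment formula for Poisson variables, the weight of a complete pattern bounds its expected number of occurrences on distinct samples.

**Step 4: Summing the patterns.** We claim that the total additional weight of all completions of a partial pattern is at most

$$\prod_{\text{free legs}}\sqrt{a_l},$$

where $l$ is the layer of the leg. If there is a free leg, the bound holds with an extra factor $\varepsilon/2$.

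We use backward induction on the number of traversed legs. The claim is trivial if there is no free leg. Otherwise, sum over the next piece and apply the induction hypothesis to what follows it.

Each new junction has two free legs, which contribute $a_l$ together. Calibrated layers have $a_l=1$. The sum over routes with given ends is therefore at most the corresponding entry of $g$.

There are at most $2D$ choices of a terminal free leg and at most $2D$ choices of a terminal block. By (9), the total is at most the claimed product times

$$2D\Big(\frac4t+2\sqrt{\frac2t}\Big)\le\frac\varepsilon2.$$

This proves the claim.

If the target is a pair of blocks $B,B'$, summing over the first route gives total weight at most $g(B,B')\le\varepsilon$, by (8). If the target is a layer $l$, the total weight is at most $2(\varepsilon/2)a_l\le\varepsilon$. This proves (b).

Finally, (a) shows that a fraction at least $\rho(t)-n^{-5}$ of the ordered pairs lie in different blocks. This gives the last assertion. ∎

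## Appendix F: Proof of Theorem 3.3

**(a)** Reveal the sample graph of Appendix E, Step 2. Its union over layers is percolation with weights $2\sum_l\theta^{(l)}\theta^{(l)\top}$. Flipping the labels on any cluster leaves the likelihood unchanged.

Each estimated product $\hat z_i\hat z_j$ is therefore wrong with probability at least half the probability that $i$ and $j$ are disconnected. The fraction of wrong ordered pairs is $2\ell(1-\ell)\le2\ell$, which gives the first bound. No sample crosses a fixed minimum cut with probability $e^{-2w_{\min}}$, which gives the second.

**(b)** Maximize $\sum_{e=(i,j,l)}Y_e\tau'_lz'_iz'_j$ over $(z',\tau')$, using all the rewired samples. By Lemma A.1(a) and Hoeffding's inequality, a candidate that disagrees with the truth on $k$ samples scores at least as well with conditional probability at most $e^{-\gamma^2k/2}$.

Let $S=\{i:z'_i\ne z_i\}$, and put $u_l=\theta^{(l)}(S)$ and $v_l=\theta^{(l)}(S^c)$. At unit intensity, the mean number of disagreements in layer $l$ is $2u_lv_l$ if $\tau'_l=\tau_l$. Otherwise it is

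$$u_l^2+v_l^2\ge u_lv_l+\tfrac14\|\theta^{(l)}\|_1^2\ge u_lv_l+\tfrac14\Lambda^2 .$$

Put $c=(1-e^{-\gamma^2/2})\beta^2/16$. By Lemma A.1(b) and a union bound, the error probability is at most

$$N^{-12}+\big(1+e^{-c\Lambda^2/4}\big)^L\sum_{\text{cuts }\{S,S^c\}}\exp\Big(-c\sum_lu_lv_l\Big).$$

For each integer $j\ge1$, a connected weighted graph has at most $n^{2j}$ cuts of weight at most $j$ times the minimum (Karger and Stein, 1996). The last sum is thus at most $\sum_{j\ge1}n^{2j+2}e^{-cj\Lambda^2}\le N^{-12}$, and the result follows. ∎
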